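# The Perception-Robustness Tradeoff in Stochastic Image Restoration

Claude

*Autonomous unpublished manuscript*

## Abstract

Deterministic restoration algorithms become unstable as their joint perceptual quality improves, and randomization is the accepted remedy. We determine how far this remedy goes. For Gaussian denoising of $n$-pixel images, we compute the worst-case distortion-perception curve under a Lipschitz constraint as $n\to\infty$. There is a threshold at Lipschitz constants of order $\sqrt n$ if the random seed is hidden from the attacker, and of order $n$ if it is exposed. Above the threshold, near-perfect perceptual quality costs the classical 3 dB. Below it, nothing improves on blending a linear filter with an unrelated image. In particular, an algorithm with perfect perceptual quality is then no more accurate than one that ignores its input, however weak the noise. This happens even for priors with connected support, a generator with a dimension-free Lipschitz constant, and an asymptotically linear MMSE estimator. The instability extends to noiseless inpainting and super-resolution.

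## 1. Introduction

A restoration algorithm receives a degraded measurement $Y$ of an image $X$ and returns an estimate $\hat X$. We want this estimate to be accurate, to look natural, and to change little when $Y$ changes little.

The first two goals conflict only mildly: requiring $p_{\hat X}=p_X$ at most doubles the minimum mean squared error (MMSE) (Blau & Michaeli, 2018). Ohayon, Michaeli and Elad (2024) found a conflict with the third goal. For any non-invertible degradation, the Lipschitz constant of a *deterministic* estimator diverges as $p_{\hat X,Y}$ approaches $p_{X,Y}$.

The natural response is to randomize. Ohayon et al. (2023) argued, and showed experimentally, that stochastic estimators can be both robust and perceptually good. Their argument assumes that the posterior varies slowly with the measurement. This leaves a basic question open. If we may randomize, and need not reproduce the posterior, can we always restore accurately, naturally and robustly?

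We show that we cannot, and we compute the worst-case loss exactly. Our contributions are as follows.

1. We determine the limiting minimax distortion-perception curve, and the minimax joint perceptual index, on both sides of a robustness threshold (Theorem 4.1). The threshold has order $n$ for deterministic estimators and for exposed seeds. Hiding the seed lowers it to $\sqrt n$, and no further.
2. We construct smooth generative priors for which every estimator that beats a trivial baseline can be attacked on a constant fraction of inputs (Theorem 4.2). No assumption is made on the architecture or running time of the estimator.
3. We show that Lipschitz constants of orders $\sqrt n$ and $n$ suffice for every prior, at the price of an arbitrarily small increase in the noise level (Theorem 4.3).

Section 2 reviews earlier work and Section 3 sets notation. Section 4 states the results. Sections 5 and 6 give a summary and the limitations. The proofs are in the appendices.

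## 2. Motivation and Related Works

### 2.1. Deterministic and Stochastic Estimators

The bound of Ohayon et al. (2024) has the form $\mathrm{Lip}(\hat X)\ge m_1/\sqrt{W_p(p_{X,Y},p_{\hat X,Y})}-m_2$, with constants that depend on the problem. It holds because a deterministic map must use nearby inputs to cover the posterior. A random seed removes that need, so any obstruction for stochastic estimators must have a different cause. Hotegni et al. (2026) recently observed robustness-quality tradeoffs in Lipschitz-controlled flow models for restoration.

One known cause is a gap in the prior, since a generator with Gaussian input needs a large Lipschitz constant to produce separated modes (Salmona et al., 2022). Our priors are themselves produced by generators with bounded Lipschitz constants. The obstruction appears only when the output must also depend on the measurement.

Without a robustness constraint, the distortion-perception curve for the MSE and $W_2$ was found by Freirich et al. (2021). The curve $D_{\rm free}$ below is the worst case of their formula.

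### 2.2. Stable Algorithms for Random Problems

The closest mathematical results concern spin glasses. El Alaoui, Montanari and Sellke (2022; 2023) showed that certain Gibbs measures move far in Wasserstein distance under small perturbations of the disorder. Stable algorithms therefore cannot sample them with vanishing error. The perturbation scale in their 2023 paper corresponds to our $\sqrt n$. That conclusion does not settle our question, because a good restoration algorithm need not be close to a posterior sampler.

Our lower bound builds on the overlap gap method (Gamarnik & Sudan, 2017; Gamarnik et al., 2020; Huang & Sellke, 2022). We borrow two ideas in particular. One is to extract many separated solutions along a path of inputs (Wein, 2022). The other is to compare an exponentially small probability with the chance that an algorithm stays stable along the whole path (Huang & Sellke, 2025). Our prior is a random polynomial code in the spirit of Sourlas (1989) and Fyodorov (2019). We analyze it by soft covering (Wyner, 1975; Cuff, 2013) and list decoding (Elias, 1991).

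The additional difficulty is that, along most of the curve, outputs are far from the support of the prior and have no unique latent vector. We handle this by following clusters of candidate latent vectors. A Dirichlet form estimate on these clusters then reaches Lipschitz constants $o(n)$.

### 2.3. Random Partitions

Our upper bound combines randomized smoothing (Cohen et al., 2019), correlated sampling (Kleinberg & Tardos, 2002), and random ball partitions (Charikar et al., 1998; Lee & Naor, 2005). The orders $\sqrt n$ and $n$ are the familiar separation and padding parameters of such partitions.

## 3. Problem Formulation

Let $X\in\mathbb R^n$ satisfy $\mathbb E\|X\|^2\le n$, and let
$$Y=X+\sigma Z,$$
where $Z\sim\mathcal N(0,I)$ is independent of $X$ and $\sigma>0$ is fixed. All norms are Euclidean. Put
$$m=\frac{\sigma^2}{1+\sigma^2},\qquad a=1-m,\qquad b=2-m .$$
The linear filter $aY$ has MSE at most $mn$ for every such prior. We write $X^*=\mathbb E[X|Y]$.

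An estimator is $\hat X=f(Y,S)$, where $f$ is measurable and the seed $S$ is independent of $(X,Y)$.

### 3.1. Lipschitz Continuity

An attacker who does not know the seed can only alter the distribution of the output. An attacker who knows it faces a deterministic map. Accordingly, we define
$$K_{\rm hid}(\hat X)=\sup_{y\ne y'}\frac{W_2\big(p_{\hat X|Y}(\cdot|y),\,p_{\hat X|Y}(\cdot|y')\big)}{\|y-y'\|},\qquad K_{\rm exp}(\hat X)=\sup_s \mathrm{Lip}\,f(\cdot,s).$$
The first is the Lipschitz form of the robustness measure of Ohayon et al. (2023). We always have $K_{\rm hid}\le K_{\rm exp}$. For a deterministic estimator, both equal the usual Lipschitz constant.

### 3.2. Distortion and Perceptual Quality

The per-pixel distortion, perceptual index and joint perceptual index are
$$\mathsf D(\hat X)=\tfrac1n\mathbb E\|X-\hat X\|^2,\qquad \mathsf P(\hat X)=\tfrac1nW_2^2(p_X,p_{\hat X}),\qquad \mathsf J(\hat X)=\tfrac1nW_2^2(p_{X,Y},p_{\hat X,Y}).$$
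For $\bullet\in\{\rm hid,exp\}$, the best guarantees that hold for all priors are
$$D_n^\bullet(P,K)=\sup_{p_X}\ \inf\{\mathsf D(\hat X):\ \mathsf P(\hat X)\le P,\ K_\bullet(\hat X)\le K\},$$
$$J_n^\bullet(K)=\sup_{p_X}\ \inf\{\mathsf J(\hat X):\ K_\bullet(\hat X)\le K\}.$$
The estimator may depend on the prior in any way.

## 4. The Perception-Robustness Tradeoff

Define
$$D_{\rm free}(P)=m+(\sqrt m-\sqrt P)_+^2,\qquad
D_{\rm rob}(P)=m+\begin{cases}(\sqrt b-\sqrt P)^2,&0\le P\le m^2/b,\\ 2a\,(1-P/m),&m^2/b\le P\le m,\\ 0,&P\ge m.\end{cases}$$
The middle piece of $D_{\rm rob}$ is tangent to the first, so $D_{\rm rob}$ is convex and nonincreasing. Our main result is the following.

**Theorem 4.1.** *Let $K_n^{\rm hid}=\sqrt n$ and $K_n^{\rm exp}=n$. Fix $\sigma>0$ and $\bullet\in\{\rm hid,exp\}$, and let $K_n\ge1$.*

1. *If $K_n/K_n^\bullet\to0$, then $D_n^\bullet(P,K_n)\to D_{\rm rob}(P)$ for every $P\ge0$, and $J_n^\bullet(K_n)\to m$.*
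2. *If $K_n/K_n^\bullet\to\infty$, then $D_n^\bullet(P,K_n)\to D_{\rm free}(P)$ for every $P>0$, and $J_n^\bullet(K_n)\to0$.*

*If $K_n/n\to\infty$, deterministic estimators attain the limits in part 2.*

*Proof.* See Appendix C. ∎

We have $D_{\rm free}(0)=2m$, the classical factor of two. In contrast, $D_{\rm rob}(0)=2$ at every noise level, which is the error of returning an independent sample from the prior. The whole curve $D_{\rm rob}$ is attained by blending such a sample with a linear filter. The linear filter alone attains the joint index $m$.

### 4.1. Numerical Illustration

For $\sigma=0.1$ the two curves take the following values.

| $P/m$ | 1 | 0.9 | 0.5 | 0 |
|---|---|---|---|---|
| $D_{\rm free}(P)$ | 0.0099 | 0.0099 | 0.0108 | 0.0198 |
| $D_{\rm rob}(P)$ | 0.0099 | 0.208 | 1 | 2 |

Without a robustness constraint, halving the perceptual index of the linear filter raises the MSE by about 9%. With the constraint, it raises the MSE to that of the zero estimator.

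### 4.2. Adversarial Attacks

The lower bounds hold for very regular priors, and they hold on average over inputs.

**Theorem 4.2.** *For all $\sigma,\varepsilon>0$ there are $C,c>0$ and, for every large $n$, a prior with $\mathbb E\|X\|^2\le n$ that has the following properties.*

*The prior is the image of the uniform distribution on a sphere $\sqrt k\,\mathbb S^{k-1}$, $2\le k\le n$, under a polynomial map of degree at most $C$ that is $C$-Lipschitz on the sphere. Moreover, $\mathbb E\|X^*-aY\|^2=o(n)$ and $\mathsf D(X^*)=m+o(1)$.*

*Every estimator $\hat X=f(Y,S)$ with*
$$\mathsf D(\hat X)\le D_{\rm rob}(\mathsf P(\hat X))-\varepsilon\qquad\text{or}\qquad \mathsf J(\hat X)\le m-\varepsilon$$
*satisfies both*
$$\mathbb E\sup_{\|\delta\|\le C}W_1\big(p_{\hat X|Y}(\cdot|Y),\,p_{\hat X|Y}(\cdot|Y+\delta)\big)\ge c\sqrt n,\tag{1}$$
$$\mathbb E\sup_{\|\delta\|\le C/\sqrt n}\|f(Y+\delta,S)-f(Y,S)\|\ge c\sqrt n.\tag{2}$$

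*Proof.* See Appendix A. ∎

The output therefore changes by a constant amount per pixel, in root mean square. The input changes by $O(n^{-1/2})$ per pixel in (1), and by $O(1/n)$ in (2). The attack behind (1) is a random perturbation that uses no knowledge of the estimator.

### 4.3. Attaining the Thresholds

**Theorem 4.3.** *For all $\sigma,B,\varepsilon>0$ and every sufficiently small $\tau>0$, there is $C$ such that the following holds for large $n$ and every prior. Let $\tilde Y=Y+\tau Z'$, with $Z'\sim\mathcal N(0,I)$ independent. Let $\tilde X$ be any estimator based on $\tilde Y$ with $\|\tilde X-\tilde Y\|\le B\sqrt n$. Then there is an estimator $\hat X=f(Y,S)$ with*
$$K_{\rm hid}(\hat X)\le C\sqrt n,\qquad K_{\rm exp}(\hat X)\le Cn,\qquad W_2^2(p_{X,Y,\hat X},\,p_{X,Y,\tilde X})\le\varepsilon n .$$
*The last two bounds also hold for a deterministic estimator.*

*Proof.* See Appendix B. ∎

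The proof bounds $K_{\rm hid}$ by running both inputs with the same seed. Together with (1), this shows that the threshold $\sqrt n$ is the same whether output changes are measured by $W_1$, by $W_2$, or by the root mean square over a common seed.

### 4.4. Noiseless Degradations

Regard $(X,Y)\in\mathbb R^{2n}$ from Theorem 4.2 as one image whose first half is masked. A perfectly consistent inpainting algorithm returns $(\hat X,Y)$, and its squared $W_2$ distance from the prior is $n\mathsf J(\hat X)$. If this is at most $(m-\varepsilon)n$, the algorithm obeys (1) and (2).

After padding with zeros and rotating, the same holds for any noiseless linear degradation with $n$ orthonormal rows and a kernel of dimension at least $n$. Normalized block-average down-sampling is an example.

## 5. Summary

Randomization does not remove the perception-robustness tradeoff. In the worst case it improves the necessary Lipschitz constant from order $n$ to order $\sqrt n$, and only while the seed stays hidden. Below these thresholds, the best guarantee is that of a linear filter blended with an unrelated image.

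## 6. Limitations

The lower bounds concern worst-case priors. Some such qualification is necessary, since the standard Gaussian prior has a 1-Lipschitz posterior sampler. We do not know whether natural images exhibit the obstruction.

We do not determine the curve when the Lipschitz constant is a fixed multiple of the threshold. Our constants are large, and the estimator of Theorem 4.3 is not computationally efficient. The exact formulas are specific to the MSE, $W_2$ and Gaussian noise.

## Impact Statement

The use of a stochastic algorithm or of a smooth generative prior should not be taken as evidence of robustness. Robustness evaluations should state whether the attacker knows the seed.

## A. Proof of Theorem 4.2

An estimator that beats the baseline must often return a point near a natural image that is correlated with its input (Lemma A.9). If it did so stably, we could follow the latent vector of that image while the input diffuses (Lemmas A.7 and A.8). For our prior, this is exponentially unlikely (Lemma A.6).

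Fix $0<\eta<\sqrt m/4$, and put
$$R=\tfrac12\log(1/m),\qquad \beta=\eta/20,\qquad \gamma=\mathcal N(0,I/a).$$
Constants in $O(\eta)$ depend only on $\sigma$. Terms $o(1)$ refer to $n\to\infty$ and are uniform over estimators. A small parameter $\alpha>0$ is chosen last. The constants $C_0,\delta_0,\ell,\theta,\Delta,M,\Lambda,T$ below do not depend on it.

**Definition A.1.** Let $k=\lceil\alpha n\rceil$, and let $d$ be the least even integer with $d\ge e^{2(R+3\beta)/\alpha}$. Let $\mathbf A$ be an $n\times k^d$ matrix of independent standard Gaussians, and let $G(z)=\mathbf A z^{\otimes d}$. The prior is the law of $X=G(z)$ for $z$ uniform on $\mathbb S^{k-1}$.

Note that $G(-z)=G(z)$. We use the pseudometric $\rho(z,z')=\sqrt d\,\min_\pm\|z\pm z'\|$. Over the choice of $\mathbf A$, the vectors $G(z)$ and $G(z')$ are standard Gaussian with cross-covariance $\xi I$, where
$$0\le\xi=\langle z,z'\rangle^d=\Big(1-\frac{\rho(z,z')^2}{2d}\Big)^d\le e^{-\rho(z,z')^2/2}.\tag{3}$$
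Lemmas A.2, A.3, A.5 and A.6 hold for every sufficiently small $\alpha$, with probability $1-o(1)$ over $\mathbf A$.

**Lemma A.2.** *There is $C_0\ge1$, depending only on $\sigma$, such that $\|G(z)-G(z')\|\le C_0\sqrt n\,\rho(z,z')$ for all $z,z'$.*

*Proof.* For orthonormal $z,u$, the derivative of $z^{\otimes d}$ in direction $u$ is $\sqrt d\,v(z,u)$, where $v(z,u)$ is a unit tensor. Telescoping gives
$$\|v(z,u)-v(z',u')\|\le d^{3/2}\max(\|z-z'\|,\|u-u'\|).$$
Hence, for $t\le 1$, the tensors $e\otimes v(z,u)$ with $e\in\mathbb S^{n-1}$ have a $t$-net of size at most $(C_1/t)^n(C_1d^{3/2}/t)^{2k}$, where $C_1$ is absolute. Since $k\log d\le(2R+1)n$, Dudley's entropy bound and Gaussian concentration give $\sup\|\mathbf Av(z,u)\|\le C_2(\sigma)\sqrt n$. Integrate along the great circle from $z$ to the nearer of $\pm z'$. ∎

**Lemma A.3.** *We have $\|p_Y-\gamma\|_{\rm TV}=o(1)$, $\ \mathbb E\|X^*-aY\|^2=o(n)$, $\ \mathsf D(X^*)=m+o(1)$, and $\mathbb E(\|X\|-\sqrt n)^2=o(n)$.*

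*Proof.* Let $L(x,y)$ be the density of $\mathcal N(x,\sigma^2I)$ with respect to $\gamma$, evaluated at $y$. Let $\psi(x,y)=(1,(x-ay)/\sqrt n)$. Averaging over uniform $z$, define
$$F(y)=\mathbb E_z\big[(\psi L)(G(z),y)\big]=\frac{p_Y(y)}{\gamma(y)}\Big(1,\frac{X^*(y)-ay}{\sqrt n}\Big).$$
The posterior mean under a standard Gaussian prior is $ay$, so $\mathbb E_{\mathbf A}F(y)=(1,0)$. We claim that
$$\mathbb E_{\mathbf A}\,\mathbb E_{y\sim\gamma}\|F(y)-(1,0)\|\to0.\tag{4}$$

Let $E=\{L\le e^{(R+\beta)n},\ \|x-ay\|^2\le n\}$. If $x\sim\mathcal N(0,I)$ and $y=x+\sigma Z$, then $\frac1n\log L\to R$ and $\frac1n\|x-ay\|^2\to m<1$ in probability. By Cauchy–Schwarz, the part of $F$ coming from $E^c$ has expected norm $o(1)$.

Put $H=\psi L1_E$. The variance of the remaining part, averaged over $y\sim\gamma$, is $\mathbb E_{z,z'}\,v(\langle z,z'\rangle^d)$. Here $v(\xi)$ is the covariance of $H(x,y)$ and $H(x',y)$ for $\xi$-correlated standard Gaussians $x,x'$, summed over coordinates and averaged over $y$. By the Hermite expansion, $v$ is a power series with nonnegative coefficients and no constant term. Also,
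$$v(\xi)\le\mathbb E\|H\|^2\le2e^{(R+\beta)n},$$
$$v(\xi)\le2\,\mathbb E[L(x,y)L(x',y)]=2(1-a\xi)^{-n}\le2e^{n\xi/m},$$
where the equality follows from Mehler's formula. For $\xi\le1/n$, convexity gives $v(\xi)\le n\xi\,v(1/n)$. Therefore
$$v(\xi)\le2e^{1/m}\,n\xi\,e^{n\xi/m}\qquad\text{for all }\xi\in[0,1].$$

The overlap $t=\langle z,z'\rangle$ has density at most $\sqrt k(1-t^2)^{(k-3)/2}$. Define $t_0>0$ by $1-t_0^2=e^{-2(R+2\beta)/\alpha}$. By the first bound on $v$, the range $|t|\ge t_0$ contributes at most a constant times $\sqrt n\,e^{-\beta n}$. For small $\alpha$ we have $d\ge4$ and
$$t_0^{d-2}\le\exp\big(1-\tfrac12e^{2\beta/\alpha}\big)\le\alpha m/8 .$$
So the range $|t|\le t_0$ contributes at most a constant times $n^{3/2}\int t^4e^{-\alpha nt^2/4}dt$, which tends to zero. This proves (4).

On average over $\mathbf A$, (4) gives $\|p_Y-\gamma\|_{\rm TV}\to0$ and $\mathbb E\|X^*-aY\|=o(\sqrt n)$. After averaging over $\mathbf A$ we also have $X\sim\mathcal N(0,I)$ and $X-aY\sim\mathcal N(0,mI)$. Jensen's inequality then gives $\mathbb E\|X^*-aY\|^4\le3n^2$, so $\mathbb E\|X^*-aY\|^2=o(n)$. Likewise, $\mathbb E\big|\|X-aY\|^2-mn\big|=o(n)$ and $\mathbb E(\|X\|-\sqrt n)^2=o(n)$. Markov's inequality over $\mathbf A$ completes the proof. ∎

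**Definition A.4.** Let $\delta_0=\beta/(2C_0)$. Let $\mathcal Z$ be a maximal $\delta_0$-separated subset of $(\mathbb S^{k-1},\rho)$, chosen independently of $\mathbf A$, and let
$$\mathcal C=\{z\in\mathcal Z:\ 1-\beta\le\|G(z)\|/\sqrt n\le1+\beta\}.$$
A point $z\in\mathcal C$ is a *$t$-witness* of a pair $(x,y)$ if
$$\|x-G(z)\|\le(\sqrt m-t)\sqrt n\qquad\text{and}\qquad\langle G(z),y\rangle\ge tn .$$
A pair is a *hit* if it has a $2\eta$-witness.

By volume comparison, $|\mathcal Z|\le(3\sqrt d/\delta_0)^k\le e^{(R+4\beta)n}$ for small $\alpha$. Similarly, a $\rho$-ball of radius $\Lambda$ contains at most $(1+2\Lambda/\delta_0)^k$ points of $\mathcal Z$. By Lemmas A.2 and A.3,
$$\mathbb P\big(\mathrm{dist}(X,G(\mathcal C))\le\beta\sqrt n/2\big)=1-o(1).\tag{5}$$

**Lemma A.5.** *Let $\ell=\lceil\log(13/\eta)/\beta\rceil$ and $\theta=\sqrt{2\log(\ell/\beta)}$. No pair $(x,y)$ has $\ell$ $\eta$-witnesses at mutual $\rho$-distances at least $\theta$.*

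*Proof.* Suppose $z_1,\dots,z_\ell$ are such witnesses. Then $\|x\|\le3\sqrt n$. Round $x$ to an $\eta\sqrt n/2$-net of that ball, of size at most $(13/\eta)^n$. All the $G(z_i)$ lie within
$$(\sqrt m-\eta/2)\sqrt n\le e^{-R-10\beta}\sqrt n$$
of the rounded point. A ball of this radius has volume at most $(2\pi e)^{n/2}e^{-(R+10\beta)n}$.

Now fix a net point and $\theta$-separated points $z_1,\dots,z_\ell\in\mathcal Z$. By (3), their correlation matrix has eigenvalues in $[1-\beta,1+\beta]$. Where all norms are at least $(1-\beta)\sqrt n$, the joint density of the $G(z_i)$ is therefore at most
$$\Big[\frac{1}{2\pi(1-\beta)}\exp\Big(-\frac{(1-\beta)^2}{1+\beta}\Big)\Big]^{n\ell/2}\le(2\pi e)^{-n\ell/2}e^{3\beta n\ell}.$$
By the union bound, the failure probability is at most
$$(13/\eta)^n\,e^{(R+4\beta)n\ell}\,e^{-(R+10\beta)n\ell}\,e^{3\beta n\ell}\le e^{-2\beta n\ell}.\qquad∎$$

Let $(Y_t)$ be the stationary Ornstein–Uhlenbeck process with marginal $\gamma$ and correlation $e^{-|t-s|}$, independent of $\mathbf A$. Put $\Delta=3^\ell\theta$. A *track* on $[0,T]$ consists of times $0=t_0<\dots<t_N=T$ with gaps at most $1$, and points $z_i\in\mathcal C$ with
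$$\rho(z_i,z_{i+1})\le\Delta\qquad\text{and}\qquad\langle G(z_i),Y_{t_i}\rangle\ge\eta n .$$

**Lemma A.6.** *There are $T,\kappa>0$, independent of $n$, such that $\mathbb P(\text{a track on }[0,T]\text{ exists}\mid\mathbf A)\le e^{-\kappa n}$.*

*Proof.* Set
$$M=\Big\lceil\frac{32(R+3)}{a\eta^2}\Big\rceil,\qquad \theta_1=\sqrt{2\log M},\qquad \Lambda=M(\theta_1+\Delta),\qquad T=M(\log M+2).$$
Take a sufficiently fine grid in $[0,T]$, independent of $n$, with mesh at most $1$. By Doob's inequality and Gaussian concentration, the following hold except with probability exponentially small in $n$:

- Each $Y_t$ is within $\eta\sqrt n/4$ of its value at the preceding grid time.
- At grid times, $\|Y_s\|^2\le2n/a$.
- At grid times with $|s-t|\ge\log M$, we have $|\langle Y_s,Y_t\rangle|\le2n/(aM)$.

Fix such a path, and suppose a track exists. We select $M$ of its entries, indexed by $j=0,\dots,M-1$.

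If the track leaves the ball of radius $\Lambda$ around $z_0$, select points whose distances from $z_0$ lie in $[j(\theta_1+\Delta),\,j(\theta_1+\Delta)+\Delta]$. These points are $\theta_1$-separated. Otherwise, select entries whose times lie in $[j(\log M+2),\,j(\log M+2)+1]$.

Round the selected times down to the grid. In both cases we obtain pairs $(u_j,s_j)$ with $\rho(u_j,z_0)\le\Lambda$, any two of which are separated by $\theta_1$ in space or by $\log M$ in time. They satisfy
$$\sum_j\langle G(u_j),Y_{s_j}\rangle\ge M\eta n/2 .$$

For a fixed choice of such pairs, this sum is a centered Gaussian in $\mathbf A$. By (3), the covariance of two distinct terms is at most $2n/(aM)$, so the variance is at most $4Mn/a$. The inequality thus has probability at most $e^{-Ma\eta^2n/32}\le e^{-(R+3)n}$.

The number of choices is at most a constant times $|\mathcal Z|(1+2\Lambda/\delta_0)^{kM}$, which is at most $e^{(R+2)n}$ for small $\alpha$. Hence a track exists with probability at most $e^{-2\kappa n}$ over $\mathbf A$ and the path, for some $\kappa>0$. Apply Markov's inequality. ∎

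The quantity $\mathbb E_z\|G(z)\|^2$ is a sum of $n$ i.i.d. Gaussian quadratic forms, each with mean $1$ and kurtosis at most $15$. By the central limit theorem, it is at most $n$ with probability tending to $1/2$. We now fix a matrix $\mathbf A$ for which this bound and the four preceding lemmas hold.

**Clusters.** Write $\omega=(x,y)$. A family of *scores* consists of measurable functions $U_z(\omega)\in[0,1]$, $z\in\mathcal C$, such that $U_z(\omega)>0$ only if $z$ is an $\eta$-witness of $\omega$. For $0\le j<\ell$, put $\lambda_j=3^j\theta$ and
$$V_{j,z}=\Big(U_z-\max_{z':\ \lambda_j<\rho(z,z')\le2\lambda_j}U_{z'}\Big)_+,$$
where an empty maximum is $0$.

Points in different annuli around $z$ are more than $\theta$ apart. By Lemma A.5, one of these $\ell$ annuli contains no $\eta$-witness. Hence
$$U_z(\omega)=1\quad\Longrightarrow\quad V_{j,z}(\omega)=1\ \text{ for some }j.\tag{6}$$

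If $V_{j,z}(\omega)$ and $V_{j,z'}(\omega)$ are both positive, then $\rho(z,z')\notin(\lambda_j,2\lambda_j]$, since otherwise each score would exceed the other. So "$\rho\le\lambda_j$" is an equivalence relation on $\{z:V_{j,z}(\omega)>0\}$. Its classes, labeled by $j$, are the *clusters* of $\omega$. By Lemma A.5, there are at most $\ell^2$ clusters in total. The *weight* of a cluster $A$ with label $j$ is
$$w(\omega,A)=\max_{z\in A}V_{j,z}(\omega).$$

A cluster $A$ of $\omega$ and a cluster $A'$ of $\omega'$ are *linked*, written $A\sim A'$, if they have the same label and intersect. A cluster with label $j$ has diameter at most $\lambda_j$, so it is linked to at most one cluster of the other pair. Define the symmetric quantity
$$Q(\omega,\omega')=\sum_{A\sim A'}w(\omega,A)\,w(\omega',A').$$

**Lemma A.7.** *Let $h\le1$ be such that $T/h$ is an even integer. Let $\omega_0=(x_0,y_0)$ and $\omega_1=(x_1,y_1)$ be an exchangeable random pair. Suppose that $(y_0,y_1)$ has the law of $(Y_0,Y_h)$, and that $x_0$ and $y_1$ are independent given $y_0$. Put $q_0=\mathbb EQ(\omega_0,\omega_0)$ and $q_1=\mathbb EQ(\omega_0,\omega_1)$. If $q_0>0$, then*
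$$q_0\,(q_1/q_0)^{T/h}\le\ell^2e^{-\kappa n}.$$

*Proof.* Extend the pair to a stationary reversible Markov chain $(\omega_i)$. By the conditional independence assumption, $(y_i)$ has the law of $(Y_{ih})$.

Equip the set of pairs $(\omega,A)$ with the law of $\omega_0$ times counting measure on clusters. The operator
$$(\mathcal Kg)(\omega,A)=\mathbb E\Big[\sum_{A'\sim A}g(\omega_1,A')\ \Big|\ \omega_0=\omega\Big]$$
is a self-adjoint contraction on the corresponding $L^2$ space. We have $\|w\|^2=q_0$ and $\langle w,\mathcal Kw\rangle=q_1$. Since $N=T/h$ is even, Jensen's inequality for the spectral measure gives
$$\langle w,\mathcal K^Nw\rangle\ge q_0(q_1/q_0)^N .$$

The left side is at most the expected number of linked sequences $A_0\sim\dots\sim A_N$ along the chain. There are at most $\ell^2$ such sequences, since each is determined by $A_0$. Choosing one point from each $A_i$ gives a track, because consecutive points are within $2\lambda_j\le\Delta$ of each other. Apply Lemma A.6. ∎

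**Lemma A.8.** *There is $C$, independent of $n$, such that the following hold for large $n$.*

*(a) For some $h>0$ depending on $n$, we have $\|Y_h-Y_0\|\le C$ with probability $1-o(1)$. Moreover, take any estimator and, given $(Y_0,Y_h)$, draw $(x_0,x_1)$ from any coupling of its output laws at $Y_0$ and $Y_h$. Then*
$$\mathbb P\big((x_0,Y_0)\text{ is a hit},\ \|x_0-x_1\|\le\eta\sqrt n/4,\ \|Y_h-Y_0\|\le C\big)<\eta .$$

*(b) Let $g:\mathbb R^n\to\mathbb R^n$ be measurable. Call $y$ stable if $\|g(y')-g(y)\|\le\eta\sqrt n$ whenever $\|y'-y\|\le C/\sqrt n$. The set of stable $y$ for which $(g(y),y)$ is a hit has $\gamma$-measure less than $\eta$.*

*Proof.* (a) Let $U_z(x,y)$ be the value of
$$\frac1\eta\min\Big\{\sqrt m-\frac{\|x-G(z)\|}{\sqrt n},\ \frac{\langle G(z),y\rangle}{n}\Big\}-1$$
clipped to $[0,1]$. These are scores, and a $2\eta$-witness has score $1$.

Choose $h$ so that $T/h=2\lceil\kappa'n\rceil$, where $\kappa'=\kappa/(4\log(2\ell^2/\eta))$. We may write
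$$Y_h=e^{-h}Y_0+\sqrt{(1-e^{-2h})/a}\;Z',\tag{7}$$
with $Z'$ an independent standard Gaussian. Since $nh$ is bounded, $\|Y_h-Y_0\|\le C$ with probability $1-o(1)$ for a suitable $C$.

On the event in the statement, every score differs by at most $1/4$ between $\omega_0=(x_0,Y_0)$ and $\omega_1=(x_1,Y_h)$. By (6), some $V_{j,z}$ equals $1$ at $\omega_0$, and it is then at least $1/2$ at $\omega_1$. Thus $Q(\omega_0,\omega_1)\ge1/2$. If the event had probability at least $\eta$, we would have $\eta\le q_0\le\ell^2$ and $q_1\ge\eta/2$.

Swap $\omega_0$ and $\omega_1$ with probability $1/2$. This makes the pair exchangeable and preserves $q_0$ and $q_1$. Given both inputs, each output still has the law prescribed by its own input. So Lemma A.7 applies and gives
$$\eta\,(\eta/2\ell^2)^{2\lceil\kappa'n\rceil}\le\ell^2e^{-\kappa n},$$
which is false for large $n$.

(b) Put $r=C/\sqrt n$. Let $E_z$ be the set of stable $y$ for which $z$ is a $2\eta$-witness of $(g(y),y)$. We use only pairs $\omega=(g(y),y)$, which we identify with $y$. Define
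$$U_z(y)=\big(1-\mathrm{dist}(y,E_z)/r\big)_+ .$$
If $U_z(y)>0$, then $y$ is within $r$ of a point of $E_z$. Hence $\|g(y)-G(z)\|\le(\sqrt m-\eta)\sqrt n$ and $\langle G(z),y\rangle\ge2\eta n-2C\ge\eta n$. So these are scores, and every $V_{j,z}$ is $2/r$-Lipschitz in $y$. By (6), it suffices to prove $q_0<\eta$.

For each cluster $A$ of $y$, let $V_A$ be a function $V_{j,z}$, $z\in A$, that attains its weight at $y$, with ties broken by a fixed order. Put
$$\Gamma(y,y')=\sum_{A\text{ a cluster of }y}\big(V_A(y)-V_A(y')\big)^2 .$$
If $A$ is linked to a cluster $A'$ of $y'$, then $V_A(y')\le w(y',A')$. If it is unlinked, then $V_A(y')=0$.

The quantity $Q(y,y)+Q(y',y')-2Q(y,y')$ is the sum of the squared weight differences of linked pairs and the squared weights of unlinked clusters. Charging each linked pair to its heavier member bounds it by $\Gamma(y,y')+\Gamma(y',y)$. Hence
$$q_0-q_1\le\mathbb E\,\Gamma(Y_0,Y_h).$$

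Let $h\to0$ with $n$ fixed. By (7), Rademacher's theorem and dominated convergence,
$$\frac1h\,\mathbb E\,\Gamma(Y_0,Y_h)\ \longrightarrow\ \frac2a\,\mathbb E\sum_A\|\nabla V_A(Y_0)\|^2\le\frac{8\ell^2}{ar^2}.$$
If $q_0\ge\eta$, then Lemma A.7 gives in the limit
$$\eta\exp\Big(-\frac{8\ell^2Tn}{a\eta C^2}\Big)\le\ell^2e^{-\kappa n}.$$
This is false for large $n$ once $C^2\ge16\ell^2T/(a\eta\kappa)$. ∎

**Lemma A.9.** *For any estimator, let $\pi$ be the probability that $(\hat X,Y)$ is a hit. Then*
$$\mathsf D(\hat X)\ge D_{\rm rob}(\mathsf P(\hat X))-2\pi-O(\eta)-o(1),\qquad \mathsf J(\hat X)\ge m-\pi-O(\eta)-o(1).$$

*Proof.* We may assume that $\hat X$ has a finite second moment. Put $\phi=D_{\rm rob}-m$. This function is convex and takes values in $[0,2]$. The map $r\mapsto\phi(r^2)$ is Lipschitz, vanishes for $r\ge\sqrt m$, and is at most $(\sqrt b-r)^2$.

Couple $X'\sim p_X$ optimally with $\hat X$, and put $r=\|\hat X-X'\|/\sqrt n$, so that $\mathbb Er^2=\mathsf P(\hat X)$. By (5) and Lemma A.3, the following hold outside an event of probability $\pi+o(1)$:

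- $(\hat X,Y)$ is not a hit.
- $\|aY\|^2\ge(a-\eta)n$.
- Some $z\in\mathcal C$ has $\|X'-G(z)\|\le\eta\sqrt n$.

Suppose these hold and $r\le\sqrt m-3\eta$. Since $z$ is not a $2\eta$-witness, $\langle G(z),Y\rangle<2\eta n$. Using $b=1+a$, we get $\|aY-G(z)\|^2\ge(b-7\eta)n$, and so $\|\hat X-aY\|\ge(\sqrt b-r-8\eta)\sqrt n$. Therefore
$$\tfrac1n\|\hat X-aY\|^2\ge\phi(r^2)-O(\eta).$$
This also holds when $r>\sqrt m-3\eta$, because then $\phi(r^2)=O(\eta)$. By Jensen's inequality,
$$\tfrac1n\mathbb E\|\hat X-aY\|^2\ge\phi(\mathsf P(\hat X))-2\pi-O(\eta)-o(1).$$
The first claim follows from Lemma A.3 and the identity
$$\mathsf D(\hat X)=\mathsf D(X^*)+\tfrac1n\mathbb E\|\hat X-X^*\|^2.\tag{8}$$

For the second claim, take any coupling of $(\hat X,Y)$ with $(X',Y')\sim p_{X,Y}$. With probability $1-o(1)$, some $z\in\mathcal C$ satisfies $\|X'-G(z)\|\le\eta\sqrt n$ and $\langle G(z),Y'\rangle\ge(1-O(\eta))n$. If $(\hat X,Y)$ is not a hit, there are two possibilities:

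- $\|\hat X-X'\|\ge(\sqrt m-3\eta)\sqrt n$.
- $\langle G(z),Y\rangle<2\eta n$, which forces $\|Y-Y'\|\ge(1-O(\eta))\sqrt n$.

Since $m<1$, the squared distance is at least $(m-O(\eta))n$ in both cases. ∎

**Proof of Theorem 4.2.** Choose $\eta\le\varepsilon/10$ so small that the $O(\eta)$ terms in Lemma A.9 are at most $\varepsilon/4$. Then choose $\alpha$.

The map $u\mapsto G(u/\sqrt k)$ has degree $d$. By Lemma A.2, it is $C_0\sqrt{d/\alpha}$-Lipschitz on $\sqrt k\,\mathbb S^{k-1}$. Neither number depends on $n$. Lemma A.3 gives the claims about $X^*$.

Under either hypothesis on $\hat X$, Lemma A.9 gives $\pi\ge\varepsilon/4$ for large $n$. By Lemma A.3, replacing $Y_0\sim\gamma$ with $Y\sim p_Y$ changes the probabilities in Lemma A.8 by $o(1)$.

Perturb $Y$ according to (7), and couple the two outputs optimally for $W_1$. By Lemma A.8(a), with probability at least $\varepsilon/4-\eta-o(1)\ge\varepsilon/8$, the input moves by at most $C$ and the output moves by more than $\eta\sqrt n/4$. This proves (1) with $c=\varepsilon\eta/32$.

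Applying Lemma A.8(b) to each map $f(\cdot,s)$ and averaging over the seed proves (2) in the same way. ∎

## B. Proof of Theorem 4.3

Assume $\tau\le1/2$.

**The seed.** Let $\nu$ be the law on $(0,\infty)$ with $\nu((r,\infty))=e^{-r^2/2\tau^2}$. Let $S$ be a Poisson process of points $(t_i,u_i,r_i,x_i)$, $t_i>0$, with intensity
$$dt\;du\;\nu(dr)\;p_{\tilde X|\tilde Y}(dx|u).$$
We view each point as a closed ball with center $u_i$ and radius $r_i$, which arrives at time $t_i$ and carries the image $x_i$.

Almost surely, each bounded set meets only finitely many balls in finite time and is eventually contained in one. So every $y$ has a first ball $i(y)$ containing it. Put $g(y)=x_{i(y)}$.

The center $u_{i(y)}$ has density proportional to $e^{-\|u-y\|^2/2\tau^2}$. Hence $(X,Y,g(Y))$ has exactly the law of $(X,Y,\tilde X)$.

**The estimator.** Let $h=\zeta\tau/\sqrt n$ for a small constant $\zeta>0$. Let $\Pi$ be the projection onto the centered ball of radius $(B+1)\sqrt n$. Define
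$$\chi(y)=\min\Big\{1,\ \tfrac1h\,\mathrm{dist}\big(y,\{y':i(y')\ne i(y)\}\big)\Big\},\qquad f(y,S)=y+\chi(y)\,\Pi(g(y)-y).$$

The function $\chi$ is $1/h$-Lipschitz. Moreover, $\chi(y)+\chi(y')\le\|y-y'\|/h$ whenever $i(y)\ne i(y')$. Treating the cases $i(y)=i(y')$ and $i(y)\neq i(y')$ separately gives
$$\mathrm{Lip}\,f(\cdot,S)\le2+(B+1)\sqrt n/h\le Cn .$$

Along any line with unit direction $e$, we have almost everywhere
$$\|\partial_ef\|\le2+(B+1)\sqrt n\,|\partial_e\chi| .$$
The law of $\chi$ is invariant under translations and rotations. By Rademacher's theorem and translation invariance, $\chi$ is almost surely differentiable at each fixed $y$. By rotation invariance, $\mathbb E(\partial_e\chi(y))^2\le1/(nh^2)$. Integrating along a segment and using Minkowski's inequality,
$$\big(\mathbb E\|f(y,S)-f(y',S)\|^2\big)^{1/2}\le\big(2+(B+1)/h\big)\|y-y'\| .$$
Thus $K_{\rm hid}\le C\sqrt n$.

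**The maps $f$ and $g$ are close.** We have $\chi(y)=1$ if the first ball that meets the $h$-ball around $y$ contains it. For $r\sim\nu$, the $L^n$ norm satisfies $\|r\|_n\ge\tau\sqrt{n/e}$. So this event has probability
$$\frac{\mathbb E(r-h)_+^n}{\mathbb E(r+h)^n}\ge\Big(\frac{\|r\|_n-h}{\|r\|_n+h}\Big)^n\ge1-4\zeta .$$

Also, $\|g(y)-y\|\le(B+1)\sqrt n$ with probability $1-o(1)$. Hence $f(y,S)=g(y)$ except with probability $4\zeta+o(1)$.

We always have $\|f(y,S)-g(y)\|\le\|g(y)-y\|$, and the right side has fourth moment $O_B(n^2)$. By Cauchy–Schwarz, for small $\zeta$,
$$\mathbb E\|f(Y,S)-g(Y)\|^2\le\varepsilon n/4.\tag{9}$$

**Fixing the seed.** Condition on $X=x$. Let $\mu_S$ be the law of $(Y,g(Y))$ given $S$, and let $\mu=\mathbb E\mu_S$.

For $y\ne y'$, the first ball that contains $y'$ but not $y$ is independent of all balls containing $y$. It coincides with ball $i(y')$ unless that ball contains $y$. Writing $\varphi_\tau$ for the density of $\mathcal N(0,\tau^2I)$, this exception has probability
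$$\int\min\{\varphi_\tau(u-y),\varphi_\tau(u-y')\}\,du\le e^{-\|y-y'\|^2/8\tau^2}.$$
The same quantity therefore bounds the covariance of any two events determined by $g(y)$ and $g(y')$ respectively. Average over independent $y,y'\sim\mathcal N(x,\sigma^2I)$. For every measurable set $E$, we obtain
$$\mathrm{Var}\,\mu_S(E)\le(1+\sigma^2/2\tau^2)^{-n/2}.$$

The ball of radius $(4\sigma+B+1)\sqrt n$ around $(x,x)$ has $\mu$-measure $1-o(1)$. Split it into at most $e^{C_1n}$ sets $E$ of squared diameter at most $\varepsilon n/8$, where $C_1$ does not depend on $\tau$. For small $\tau$,
$$\mathbb E\sum_E|\mu_S(E)-\mu(E)|\le e^{C_1n}(1+\sigma^2/2\tau^2)^{-n/4}\to0 .$$

Match as much mass as possible within each set. The remaining mass has expectation $o(1)$. Since the fourth moment of $\mu$ about $(x,x)$ is $O_{\sigma,B}(n^2)$, transporting the remainder costs $o(n)$ in expectation. Hence $\mathbb EW_2^2(\mu_S,\mu)\le\varepsilon n/4$ for large $n$, uniformly in $x$.

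Integrating over $x$ and using (9), we get
$$\mathbb E_S\,W_2^2\big(p_{X,Y,f(Y,S)\mid S},\ p_{X,Y,\tilde X}\big)\le\varepsilon n .$$
Convexity of $W_2^2$ gives the claim for the stochastic estimator. Choosing a seed no worse than the average gives the deterministic one. ∎

## C. Proof of Theorem 4.1

**Part 1, upper bounds.** By translation we may assume $\mathbb EX=0$. Let the seed be an independent sample $X'\sim p_X$, and for $\lambda\in[0,1]$ put
$$\hat X_\lambda=\lambda aY+(1-\lambda)X' .$$
This estimator has $K_{\rm exp}\le1$. Coupling it with $X'$ gives $\mathsf P(\hat X_\lambda)\le\lambda^2b$. Also,
$$\mathsf D(\hat X_\lambda)\le(1-\lambda a)^2+\lambda^2a^2\sigma^2+(1-\lambda)^2=m+b(1-\lambda)^2 .$$
This gives the first piece of $D_{\rm rob}$.

The estimator $aY$ has $\mathsf P\le\mathsf J\le\mathsf D\le m$. This gives the last piece and the bound $J_n^\bullet\le m$. Since $W_2^2$ is convex, choosing at random between $aY$ and $\hat X_{m/b}$ gives the middle piece.

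**Part 1, lower bounds.** Fix $\varepsilon>0$ and take the prior of Theorem 4.2. Inequality (1) implies $K_{\rm hid}\ge(c/C)\sqrt n$, and (2) implies $K_{\rm exp}\ge(c/C)n$. So for large $n$, every estimator with $K_\bullet\le K_n$ has
$$\mathsf D>D_{\rm rob}(\mathsf P)-\varepsilon\qquad\text{and}\qquad\mathsf J>m-\varepsilon .$$
Since $D_{\rm rob}$ is nonincreasing and $\varepsilon$ is arbitrary, part 1 follows.

**Part 2, lower bound.** Take the same prior. The estimator $aY$ violates (1) for large $n$ and has $\mathsf D\le m$. Hence $D_{\rm rob}(\mathsf P(aY))<m+\varepsilon$, which gives $\mathsf P(aY)\ge m-O(\varepsilon)$.

Because $\mathbb E\|X^*-aY\|^2=o(n)$, we also have $\mathsf P(X^*)\ge m-O(\varepsilon)-o(1)$. By (8) and the triangle inequality for $W_2$, every estimator with $\mathsf P(\hat X)\le P$ satisfies
$$\mathsf D(\hat X)\ge\mathsf D(X^*)+\Big(\sqrt{\mathsf P(X^*)}-\sqrt P\Big)_+^2\ge D_{\rm free}(P)-O(\varepsilon)-o(1).$$

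**Part 2, upper bounds.** Let $\tilde Y=Y+\tau Z'$ with $\tau\le1/2$. The per-pixel MMSE given $\tilde Y$ is at most $\tilde m=(\sigma^2+\tau^2)/(1+\sigma^2+\tau^2)$. Let $X^\circ$ be a posterior sample given $\tilde Y$, and put
$$\tilde X_\lambda=\lambda\,\mathbb E[X|\tilde Y]+(1-\lambda)X^\circ .$$
Then $\mathsf P(\tilde X_\lambda)\le\lambda^2\tilde m$ and $\mathsf D(\tilde X_\lambda)\le(1+(1-\lambda)^2)\tilde m$. Since $(X^\circ,\tilde Y)$ has the law of $(X,\tilde Y)$, we also have $\mathsf J(\tilde X_0)\le4\tau^2$.

Let $B=\sigma+1$. By Jensen's inequality,
$$\mathbb E\big(\|\tilde X_\lambda-\tilde Y\|-B\sqrt n\big)_+^2\le\mathbb E\big(\|X-\tilde Y\|-B\sqrt n\big)_+^2=o(n).$$
So we may project $\tilde X_\lambda$ onto the ball of radius $B\sqrt n$ around $\tilde Y$ and then apply Theorem 4.3. Together, these steps change each of $\sqrt{\mathsf D}$, $\sqrt{\mathsf P}$ and $\sqrt{\mathsf J}$ by at most $\sqrt{2\varepsilon}+o(1)$, uniformly over priors. The resulting estimator satisfies $K_\bullet\le K_n$ for large $n$. It can be taken deterministic if $K_n/n\to\infty$.

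Fix $\lambda\in[0,1]$ with $\lambda^2m<P$. For small $\varepsilon$ and $\tau$ the perception constraint holds, so
$$\limsup_n D_n^\bullet(P,K_n)\le m+(1-\lambda)^2m .$$
Letting $\lambda\uparrow\min\{1,\sqrt{P/m}\}$ gives $D_{\rm free}(P)$. Taking $\lambda=0$ and letting $\varepsilon,\tau\to0$ gives $J_n^\bullet(K_n)\to0$. ∎
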